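\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\hb}{\hat{\boldsymbol{\beta}}_N}
\newcommand{\tb}{\tilde{\boldsymbol{\beta}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}

\title{Subsamples of polylogarithmic size for the Cox proportional hazards model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsampling is a common way to fit the Cox proportional hazards model to very large cohorts. With optimal subsampling probabilities, $r$ records approximate the full dataset estimator with an error of order $r^{-1/2}$. We show that, when the records and their positive weights are chosen jointly, the error falls to $\exp\{-cr^{1/(p+q)}\}$. Here $p$ is the number of covariates, which are bounded and may depend on time, and $q$ is the number that are not binary. Consequently, $O\{(\log N)^{p+q}\}$ out of $N$ records give an asymptotically normal estimator that is as efficient as the full dataset estimator. The approximation holds for the whole score function on a compact set. For this criterion we prove that the exponent $p+q$ is optimal in the worst case whenever at least one covariate is binary. A version with a pilot estimate approximates the Breslow estimator uniformly at the optimal rate $1/r$.
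\end{abstract}

\section{Introduction}
\label{intro}

Disease registries, biobanks and loan portfolios now record event times for millions of individuals. The proportional hazards model of \citet{cox1972} is the standard tool for such data. An analysis seldom consists of one fit: submodels are compared, likelihoods are profiled and penalties are tuned, and each of these tasks returns to all $N$ records. It is therefore useful to know how many records are needed to stand in for the full dataset.

One response to a large $N$ is to divide the data into blocks and combine the results, as in \citet{wang2021}. Another is to keep a small weighted subsample. For the Cox model with time-dependent covariates, \citet{qiao2023} draw $r$ records independently and maximize an inverse probability weighted partial likelihood. Their main results (Theorems 1 and 2) state that the resulting estimator differs from the full dataset estimator by a term of order $r^{-1/2}$, which is asymptotically normal. They choose the probabilities to reduce its variance, and leave subsampling for the baseline hazard as an open question. \citet{zhang2024} derive A- and L-optimal probabilities, with the same rate, and \citet{keret2023} treat rare events by keeping every failure. Recent extensions cover partially linear models \citep{han2026} and length-biased data \citep{feng2026}, while \citet{wang2026} lower the variance of subsample M-estimators by stratification. An error of order $r^{-1/2}$, however, dominates the statistical error $N^{-1/2}$ whenever $r=o(N)$.

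Full efficiency has been obtained by correcting the subsample estimator with averages over all the data. The one-step estimator of \citet{wang2024} requires $r$ to be much larger than $N^{1/2}$. The moment-assisted estimator of \citet{su2025} is fully efficient with the optimal moment function, for which their Condition 3(ii) again amounts to $r^2/N\to\infty$. Both methods correct a single estimate. The closest uniform approximation of the score that we know of is that of \citet{iash2026}, for time-independent covariates. They keep all records and merge the risk sets into groups. Their bound is quadratic in the width of the groups and gives full efficiency with slightly more than $N^{1/4}$ groups.

In this study, we replace these powers of $N$ by a power of $\log N$. Suppose that the $p$ covariates are bounded and that $p-q$ of them are binary. We prove that every dataset has a weighted subsample of size $r$ whose score is uniformly within $C\exp\{-cr^{1/(p+q)}\}$ of the full score on a given cube (Theorem \ref{th1}). The subsample estimator inherits this rate and is fully efficient when $r$ is of order $(\log N)^{p+q}$ (Theorem \ref{th2}). For the cumulative baseline hazard, the optimal rate is $1/r$ (Theorem \ref{th3}). These results use separate weights for failures and for risk sets. Under a positivity condition on the censoring, one weight per record is enough, so that the objective function of \citet{qiao2023} needs no change other than new weights (Theorem \ref{th4}). Finally, the exponent $p+q$ in the uniform bound cannot be lowered if $q<p$ (Theorem \ref{th5}). Thus a binary covariate counts once in the exponent and a continuous covariate counts twice.

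Several ingredients are borrowed. Matching moments or likelihood values by a small weighted dataset is the idea of data squashing \citep{dumouchel1999,madigan2002}, and matching known totals is that of balanced sampling \citep{deville2004}. Carath\'eodory's theorem is an established way to find such subsets \citep{litterer2012,piazzon2017,maalouf2019}, and \citet{huggins2017} use polynomial approximation to summarize generalized linear models. These methods concern sums with one term per record. The partial likelihood is not such a sum, because every record also enters the risk sets of earlier failures. We therefore separate the two roles of a record, as in the case-cohort estimator of \citet{self1988}, and solve two linear problems in succession. Theorem \ref{th5} shows that the additional records used in the second problem are unavoidable.

Section \ref{sec2} describes the estimator, its properties and the subsampling strategy. Section \ref{sec3} gives the lower bound, and Section \ref{sec4} discusses limitations. The regularity conditions and all proofs are collected in the Appendix.

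\section{Methods}
\label{sec2}
\subsection{Cox proportional hazards model and full dataset estimation}

Given a $p$-dimensional covariate path $\bZ$, let the failure time $T$ have hazard
\[
\lambda(t\mid \bZ)=\lambda_0(t)\exp\{\bbeta_0^\top\bZ(t)\},
\]
and put $\Lambda_0(t)=\int_0^t\lambda_0(u)du$. With censoring time $T^c$ and end of study $\tau$, we observe $X=\min(T,T^c,\tau)$ and $\delta=I\{T\le\min(T^c,\tau)\}$. The full dataset consists of the records $(\bZ_i,X_i,\delta_i)$, $i=1,\dots,N$. Write $S_0=\{i:\delta_i=0\}$, $S_1=\{i:\delta_i=1\}$, $Y_i(t)=I(X_i\ge t)$ and, for $k=0,1,2$,
\[
S^{(k)}(\bbeta,t)=\frac1N\sum_{j=1}^NY_j(t)e^{\bbeta^\top\bZ_j(t)}\bZ_j(t)^{\otimes k},
\qquad \bar{\bZ}(\bbeta,t)=\frac{S^{(1)}(\bbeta,t)}{S^{(0)}(\bbeta,t)},
\]
where $z^{\otimes0}=1$, $z^{\otimes1}=z$ and $z^{\otimes2}=zz^\top$. The log-partial likelihood, up to a constant, and its score are
\[
\ell(\bbeta)=\frac1N\sum_{i\in S_1}\{\bbeta^\top\bZ_i(X_i)-\log S^{(0)}(\bbeta,X_i)\},\qquad
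U(\bbeta)=\frac1N\sum_{i\in S_1}\{\bZ_i(X_i)-\bar{\bZ}(\bbeta,X_i)\}.
\]
Let $\bH(\bbeta)=-\nabla^2\ell(\bbeta)$. The full dataset estimator $\hb$ maximizes $\ell$, and the Breslow estimator is
\[
\hat\Lambda_0(t)=\frac1N\sum_{i\in S_1}\frac{I(X_i\le t)}{S^{(0)}(\hb,X_i)}.
\]

Throughout, $\|\cdot\|$ is the Euclidean norm, and $C,c$ are positive constants that do not depend on $N$ or $r$. We assume that $\|\bZ_i(t)\|_1\le B$ and that the first $p-q$ covariates take values in $\{0,1\}$; this is condition (C1). The choice $q=p$ is always allowed. A covariate value is written $z=(z',z'')$, with $z'\in\{0,1\}^{p-q}$ and $z''\in\mathbb R^q$.

\subsection{Subsampling-based estimation}

A \emph{weighted subsample} is a pair of vectors $a,b\in[0,\infty)^N$ such that $a_i=0$ for $i\in S_0$, and $\sum_jb_jY_j(X_i)>0$ whenever $a_i>0$. Records with $a_i>0$ are \emph{cases} and records with $b_i>0$ are \emph{controls}. The \emph{size} of the subsample is the number of records with $a_i+b_i>0$. Define
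\[
S_*^{(k)}(\bbeta,t)=\sum_{j}b_jY_j(t)e^{\bbeta^\top\bZ_j(t)}\bZ_j(t)^{\otimes k},\qquad \bar{\bZ}^*=S_*^{(1)}/S_*^{(0)}.
\]
The subsample estimator $\tb$ maximizes
\begin{equation}\label{lstar}
\ell^*(\bbeta)=\sum_{i:a_i>0}a_i\{\bbeta^\top\bZ_i(X_i)-\log S_*^{(0)}(\bbeta,X_i)\}.
\end{equation}
We put $U^*=\nabla\ell^*$, $\bH^*=-\nabla^2\ell^*$ and $\tilde\Lambda_0(t)=\sum_{i:a_i>0}a_iI(X_i\le t)/S_*^{(0)}(\tb,X_i)$. A subsample has \emph{single weights} $w$ if $a_i=\delta_iw_i$ and $b_i=w_i$. The estimators of \citet{qiao2023} and \citet{zhang2024} are of this type, with $w_i$ proportional to the number of times record $i$ is drawn, divided by its subsampling probability.

We choose the weights so that $U^*$ interpolates $U$. Fix a center $\bbeta^\circ$, a radius $R>0$ and integers $d,J\ge1$. Consider the cube and the Chebyshev grid
\[
\cB=\bbeta^\circ+[-R,R]^p,\qquad G=\bbeta^\circ+\{R\cos(j\pi/d):j=0,\dots,d\}^p.
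\]
Let $G''$ be the projection of $G$ on the last $q$ coordinates. Let $\phi(z)$ be the vector with components
\[
I(z'=v)\exp(\gamma^\top z'')\,z''_l,\qquad v\in\{0,1\}^{p-q},\ \gamma\in G'',\ l=0,\dots,q,
\]
where $z''_0=1$. Its length is $n=2^{p-q}(q+1)(d+1)^q$. Order the failures by time and split them into consecutive blocks $I_1,\dots,I_J$, each with at most $\lceil N/J\rceil$ members. We call a subsample \emph{balanced} if
\begin{gather}
\sum_{i\in I_j}a_i=\frac{|I_j|}{N}\quad(j\le J),\qquad
\sum_{i\in S_1}a_i\{\bZ_i(X_i)-\bar{\bZ}(\bbeta,X_i)\}=U(\bbeta)\quad(\bbeta\in G),\label{bal1}\\
\sum_{j=1}^N\Big(b_j-\frac1N\Big)Y_j(X_i)\,\phi\{\bZ_j(X_i)\}=0\quad\text{for every case } i.\label{bal2}
\end{gather}
The risk set means in \eqref{bal1} are those of the full dataset. Hence \eqref{bal1} is linear in $a$, and \eqref{bal2} is linear in $b$ once the cases are known. Set $\kappa_d=1+\log(d+1)$ and
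\[
r(d,J)=\{p(d+1)^p+J\}(n+1),\qquad \eta_d=4pBR\,\kappa_d^{p-1}\Big(1+\frac1{BR}\Big)^{-d}.
\]

\begin{theorem}\label{th1}
Every dataset satisfying (C1) has a balanced subsample of size at most $r(d,J)$. Every balanced subsample satisfies
\[
\sup_{\bbeta\in\cB}\|U^*(\bbeta)-U(\bbeta)\|\le 6B\eta_d .
\]
Suppose also that $\|\hb-\bbeta^\circ\|_\infty\le R/2$, that the eigenvalues of $\bH(\hb)$ are at least $h>0$, and that $18B\eta_d/h\le\min\{R/2,1/(2B)\}$. Then $\tb$ exists, is unique, and $\|\tb-\hb\|\le18B\eta_d/h$.
\end{theorem}

Theorem \ref{th1} is deterministic and its bounds are free of $N$. It requires neither a correct model nor any smoothness in $t$. Since $r(d,1)$ is of order $d^{p+q}$ and $\eta_d$ decays geometrically, we obtain the following rate and limit distribution. The information matrix $\bH_0$ is defined in (C3).

\begin{theorem}\label{th2}
Assume (C1)--(C3), and fix $\bbeta^\circ$ and $R$ with $\|\bbeta_0-\bbeta^\circ\|_\infty<R/2$. Given $r$, use a balanced subsample of size at most $r$, with $J=1$ and the largest $d$ for which $r(d,1)\le r$. There are constants $C,c,r_0$ such that, with probability tending to one as $N\to\infty$,
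\[
\|\tb-\hb\|\le C\exp\{-c\,r^{1/(p+q)}\}\qquad\text{for all }r\ge r_0.
\]
There is also a constant $C_0$ such that, if $r\ge C_0(\log N)^{p+q}$, then $\tb-\hb=O_P(N^{-2})$ and
\begin{equation}\label{clt}
\sqrt N(\tb-\bbeta_0)\stackrel{d}{\to}N(0,\bH_0^{-1}),\qquad \bH^*(\tb)\stackrel{P}{\to}\bH_0.
\end{equation}
\end{theorem}

The normalization in \eqref{clt} is $\sqrt N$, and the limit is that of $\hb$. The variance is estimated by $\{N\bH^*(\tb)\}^{-1}$, which uses the subsample only. Integrating the score bound also shows that, for these values of $r$, all log-likelihood ratios $N\{\ell(\bbeta_1)-\ell(\bbeta_2)\}$ with $\bbeta_1,\bbeta_2\in\cB$ are reproduced within $O(1/N)$. One subsample therefore serves for all likelihood ratio tests and profile likelihoods within $\cB$.

For the baseline hazard it is better to keep $d$ fixed, shrink the cube around a pilot estimate, and spend the records on a large $J$.

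\begin{theorem}\label{th3}
Assume (C1)--(C3), fix an integer $m\ge1$, and let $r\to\infty$ with $r\le N$. Let $\bbeta^\circ$ be the partial likelihood estimator from $r$ records drawn uniformly without replacement. Use a balanced subsample of size at most $r$, with $R=r^{-1/3}$, $d=3m-1$ and the largest $J$ for which $r(d,J)\le r$. Then
\[
\tb-\hb=O_P(r^{-m}),\qquad \sup_{t\le\tau}|\tilde\Lambda_0(t)-\hat\Lambda_0(t)|=O_P(r^{-1}).
\]
If $r=o(N)$, then with probability tending to one, every right-continuous step function with at most $r$ jumps is at uniform distance at least $\Lambda_0(\tau)/(3r)$ from $\hat\Lambda_0$.
\end{theorem}

The Breslow estimator from any subsample of size $r$ is such a step function. Theorem \ref{th3} thus answers the question of \citet{qiao2023} on the baseline hazard at the level of rates, over all subsampling designs.

\subsection{Subsampling strategy}

We use Carath\'eodory's theorem for cones: a nonnegative combination of vectors in $\mathbb R^D$ equals a nonnegative combination of at most $D$ of them. To find the latter, move the weights along a linear dependence until one of them vanishes, and repeat. We call this \emph{reducing} the weights. The full likelihood equation is never solved.

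\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Algorithm 1: Balanced subsampling}

\emph{Input:} the full dataset and $\bbeta^\circ,R,d,J$.\quad \emph{Output:} $\tb$, $\bH^*(\tb)$ and $\tilde\Lambda_0$.
\begin{enumerate}
\item \emph{Cases.} To each $i\in S_1$ attach the vector that lists $I(i\in I_j)$, $j\le J$, and $\bZ_i(X_i)-\bar{\bZ}(\bbeta,X_i)$, $\bbeta\in G$. Reduce the weights $1/N$ on these vectors to obtain $a$.
\item \emph{Controls.} To each $j\le N$ attach the vector that lists $Y_j(X_i)\phi\{\bZ_j(X_i)\}$ over the cases $i$. Reduce the weights $1/N$ on these vectors to obtain $b$.
\item \emph{Estimation.} Maximize \eqref{lstar}, and evaluate $\bH^*(\tb)$ and $\tilde\Lambda_0$.
\end{enumerate}
\end{minipage}}
\medskip

To count operations, fix $p$, put $r=r(d,J)$, and suppose that the covariate paths are step functions with $L$ pieces in total. For time-independent covariates, $L=N$. After sorting, cumulative sums give the vectors of Step 1 in $O(Ld^p)$ operations. The vectors of Step 2 have $O(Ld^q)$ nonzero entries in total after differencing over successive case times. Following \citet{litterer2012} and \citet{maalouf2019}, a reduction in $\mathbb R^D$ can be done in $O(\log N)$ rounds. Each round splits the remaining vectors into $2D$ nearly equal groups and reduces the group sums, in $O(D^4)$ operations. Steps 1 and 2 therefore take $O\{(Ld^p+r^4)\log L\}$ arithmetic operations. When $r$ is of order $(\log N)^{p+q}$, this is linear in the size of the input up to logarithmic factors. For arbitrary paths, a direct computation of the vectors of Step 1 takes $O(N^2d^p)$ operations.

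Single weights can be recovered when every record has a positive chance of being censored, which is condition (C4). We then choose the controls from $S_0$ only, by a linear program that minimizes the largest violation of \eqref{bal2}. We also scale up their weights, so that the cases make a negligible contribution to the risk sets.

\begin{theorem}\label{th4}
Assume (C1)--(C4), let $\cB$ be as in Theorem \ref{th2}, and let $r,N\to\infty$. With probability tending to one, there is a subsample of size at most $r$ with single weights, constructed as just described, for which
\[
\sup_{\bbeta\in\cB}\|U^*(\bbeta)-U(\bbeta)\|+\|\tb-\hb\|
\le C\Big[\exp\{-c\,r^{1/(p+q)}\}+\frac{(\log N)^{p+q+2}}{N}\Big].
\]
If $r\ge C_0(\log N)^{p+q}$ for a sufficiently large constant $C_0$, then \eqref{clt} holds.
\end{theorem}

\section{Optimal subsample size}
\label{sec3}

Algorithm 1 with $J=1$ keeps about $d^p$ cases and about $d^q$ controls for each case. Since $U$ is determined up to $O(\eta_d)$ by only $O(d^p)$ numbers, one might expect that $O(d^p)$ records are enough. The next theorem shows that they are not.

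Let $\cB=[-R,R]^p$. Let $r^\star(\varepsilon)$ be the smallest $r$ such that every dataset satisfying (C1) with $B=p$ has a weighted subsample of size at most $r$ with $\sup_{\cB}\|U^*-U\|\le\varepsilon$.

\begin{theorem}\label{th5}
Let $0\le q<p$. There are constants $C,c>0$, depending only on $p$ and $R$, such that for all sufficiently small $\varepsilon$,
\[
c\left\{\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right\}^{p+q}\le r^\star(\varepsilon)\le C\{\log(1/\varepsilon)\}^{p+q}.
\]
For infinitely many $N$ there is a dataset of size $N$ for which uniform accuracy $N^{-1/2}$ requires $c(\log N/\log\log N)^{p+q}$ records. If $q=p$, the upper bound holds with exponent $2p$ and the lower bounds hold with exponent $2p-1$.
\end{theorem}

The lower bound applies to all nonnegative weights, without any normalization. It therefore covers every random or deterministic design, whatever its computational cost.

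\section{Conclusions}
\label{sec4}

The rate $r^{-1/2}$ in subsampling for the Cox model comes from drawing the records independently. Balancing first the cases and then the controls gives an error that is exponentially small in a power of $r$, and full efficiency with polylogarithmically many records. The power is optimal for uniform approximation of the score when a binary covariate is present, and the rate $1/r$ is optimal for the Breslow estimator.

The results are theoretical, and we report no numerical experiments. The sizes grow exponentially with $p$, so the construction suits models with few covariates. It reads the whole dataset, and we do not claim that it is faster than a single full fit. Theorem \ref{th5} is a worst-case statement about the score function, and its datasets have time-dependent covariates. Smaller subsamples may exist for a fixed distribution or for time-independent covariates. When no covariate is binary, the exact exponent between $2p-1$ and $2p$ remains open.

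\appendix
\section*{Appendix}

\subsection*{A.1\quad Regularity conditions}

\begin{itemize}
\item[(C1)] For all $i$ and $t\le\tau$, $\|\bZ_i(t)\|_1\le B$, and the first $p-q$ coordinates of $\bZ_i(t)$ lie in $\{0,1\}$.
\item[(C2)] The records are independent copies of $(\bZ,X,\delta)$ from the model of Section 2.1, with $T$ and $T^c$ independent given $\bZ$. The paths of $\bZ$ are left-continuous, with finite expected total variation on $[0,\tau]$. Also $\Lambda_0(\tau)<\infty$ and $P(X=\tau)>0$.
\item[(C3)] With $s^{(k)}(t)=ES^{(k)}(\bbeta_0,t)$, the matrix $\bH_0=\int_0^\tau\{s^{(2)}-(s^{(1)})^{\otimes2}/s^{(0)}\}\,d\Lambda_0$ is positive definite.
\item[(C4)] $P(\delta=0\mid X,\bZ)\ge c_0$ almost surely, for some $c_0>0$.
\end{itemize}

Condition (C4) is used only in Theorem \ref{th4}. Under (C1) and (C2), it holds if $\lambda_0$ is bounded and the conditional hazard of $T^c$ is bounded away from zero on $[0,\tau)$. Under (C1)--(C3), Sections 3 and 4 of \citet{andersen1982} show that $\hb$ exists with probability tending to one, and that
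\begin{equation}\label{AG}
\sqrt N(\hb-\bbeta_0)\stackrel{d}{\to}N(0,\bH_0^{-1}),\qquad \bH(\hb)\stackrel{P}{\to}\bH_0,\qquad \hat\Lambda_0(\tau)\stackrel{P}{\to}\Lambda_0(\tau)>0.
\end{equation}

\subsection*{A.2\quad Three lemmas}

Assume (C1), and let $\cT=\{\bbeta\in\mathbb C^p:\|\operatorname{Im}\bbeta\|_\infty\le1/B\}$.

\begin{lemma}\label{lem1}
For any weighted subsample and any case $i$, the function $\bar{\bZ}^*(\cdot,X_i)$ is holomorphic near $\cT$, and $\|\bar{\bZ}^*(\cdot,X_i)\|_1\le2B$ on $\cT$. Hence $\|U^*\|_1\le3B\sum_ia_i$ on $\cT$. Likewise, $\|\bar{\bZ}(\cdot,X_i)\|_1\le2B$ and $\|U\|_1\le3B$ on $\cT$.
\end{lemma}

\begin{proof}
If $\bbeta\in\cT$ and $\|z\|_1\le B$, then $|\operatorname{Im}\bbeta^\top z|\le1$. As $\cos1>1/2$, we have $\operatorname{Re}e^{\bbeta^\top z}\ge|e^{\bbeta^\top z}|/2$. The weights are nonnegative, so
\[
|S_*^{(0)}(\bbeta,X_i)|\ge\frac12\sum_jb_jY_j(X_i)\big|e^{\bbeta^\top\bZ_j(X_i)}\big|>0,
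\]
while $\|S_*^{(1)}(\bbeta,X_i)\|_1$ is at most $B$ times the last sum. The full dataset is the special case $a_i=\delta_i/N$, $b_i=1/N$.
\end{proof}

\begin{lemma}\label{lem2}
If $f$ is holomorphic near $\cT$ and $|f|\le M$ on $\cT$, then $\sup_{\cB}|f|\le\kappa_d^p\max_G|f|+M\eta_d$.
\end{lemma}

\begin{proof}
We use two facts on polynomial interpolation at the points $\cos(j\pi/d)$, $0\le j\le d$ \citep[Theorems 8.2 and 15.2]{trefethen2013}. The interpolation operator has norm at most $1+(2/\pi)\log(d+1)\le\kappa_d$ in the uniform norm on $[-1,1]$. If a function is holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ and semiaxes $(\rho\pm\rho^{-1})/2$, where $\rho>1$, its interpolation error is at most $4M\rho^{-d}/(\rho-1)$.

Take $\rho=1+1/(BR)$, so that $R(\rho-\rho^{-1})/2\le R(\rho-1)=1/B$. Let $\Pi_l$ denote interpolation in the $l$th coordinate. The second fact gives $\sup_{\cB}|f-\Pi_lf|\le4MBR\rho^{-d}$. From
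\[
f-\Pi_1\cdots\Pi_pf=\sum_{l=1}^p\Pi_1\cdots\Pi_{l-1}(f-\Pi_lf)
\]
we get $\sup_{\cB}|f-\Pi_1\cdots\Pi_pf|\le M\eta_d$. Finally, $\sup_{\cB}|\Pi_1\cdots\Pi_pf|\le\kappa_d^p\max_G|f|$.
\end{proof}

\begin{lemma}\label{lem3}
Let $\|\hb-\bbeta^\circ\|_\infty\le R/2$, and let the eigenvalues of $\bH(\hb)$ be at least $h>0$. Suppose that $\sup_{\cB}\|U^*-U\|\le\varepsilon$, where $0<3\varepsilon/h\le\min\{R/2,1/(2B)\}$. Then $\ell^*$ has a unique maximizer on $\mathbb R^p$, and $\|\tb-\hb\|\le3\varepsilon/h$.
\end{lemma}

\begin{proof}
The matrix $N\bH(\bbeta)$ is a sum of covariance matrices of the covariates in the risk sets, under probabilities proportional to $e^{\bbeta^\top z}$. Replacing $\bbeta$ by $\bbeta+u$ multiplies each probability by a factor between $e^{-2B\|u\|}$ and $e^{2B\|u\|}$. A variance is a minimum of mean squared deviations, so
\begin{equation}\label{hess}
e^{-2B\|u\|}\bH(\bbeta)\preceq\bH(\bbeta+u)\preceq e^{2B\|u\|}\bH(\bbeta).
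\end{equation}
If $\|u\|=3\varepsilon/h$, then $\hb+u\in\cB$. Since $U(\hb)=0$,
\[
u^\top U^*(\hb+u)\le-e^{-1}h\|u\|^2+\varepsilon\|u\|=(1/3-1/e)h\|u\|^2<0.
\]
By concavity, $\ell^*$ attains its maximum, and all maximizers lie within $3\varepsilon/h$ of $\hb$. If there were two, $\ell^*$ would be constant on the segment joining them, and by analyticity on the whole line. This contradicts the boundedness of the set of maximizers.
\end{proof}

\subsection*{A.3\quad Proof of Theorem \ref{th1}}

The weights $a_i=1/N$, $i\in S_1$, solve the $K=p(d+1)^p+J$ equations \eqref{bal1}. Step 1 of Algorithm 1 gives a nonnegative solution with at most $K$ cases. The weights $b_j=1/N$ solve the at most $Kn$ equations \eqref{bal2}, and Step 2 gives a nonnegative solution with at most $Kn$ controls. The size is at most $K(n+1)=r(d,J)$.

For $\bbeta=(\alpha,\gamma)\in G$,
\begin{equation}\label{span}
e^{\bbeta^\top z}(1,z)=\sum_{v\in\{0,1\}^{p-q}}e^{\alpha^\top v}I(z'=v)e^{\gamma^\top z''}(1,v,z''),
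\end{equation}
and each coordinate on the right is a linear combination of components of $\phi(z)$. Thus \eqref{bal2} implies
\begin{equation}\label{match}
S_*^{(k)}(\bbeta,X_i)=S^{(k)}(\bbeta,X_i)\qquad\text{for }k=0,1,\ \bbeta\in G\text{ and every case }i.
\end{equation}
In particular, every case has a control at risk, as the definition of a weighted subsample requires. By \eqref{bal1} and \eqref{match}, $U^*=U$ on $G$ and $\sum_ia_i\le1$. For a real unit vector $u$, Lemma \ref{lem1} bounds $|u^\top(U^*-U)|$ by $6B$ on $\cT$. Lemma \ref{lem2} now gives the score bound, and Lemma \ref{lem3} gives the last assertion. \qed

\subsection*{A.4\quad Proof of Theorem \ref{th2}}

Let $2h$ be the smallest eigenvalue of $\bH_0$. By \eqref{AG}, the conditions on $\hb$ and $\bH(\hb)$ in Theorem \ref{th1} hold on an event whose probability tends to one and which does not depend on $r$. For large $r$ we have $d\ge cr^{1/(p+q)}$ and $\eta_d\le Ce^{-cd}$. This proves the first assertion. If $C_0$ is large enough, then $\eta_d=O(N^{-2})$, so $\tb-\hb=O_P(N^{-2})$, and the normal limit follows from \eqref{AG}.

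It remains to treat $\bH^*$. Let $\varepsilon\to0$ be a positive bound for $\sup_{\cB}\|U^*-U\|$, and let $f$ be a coordinate of $U^*-U$. Lemma \ref{lem1} and Cauchy's estimate give $|\partial_l^2f|\le12B^3$ on $\mathbb R^p$. With probability tending to one, $\|\tb-\bbeta^\circ\|_\infty\le3R/4$. Taylor's formula with step $\sqrt\varepsilon\le R/4$ then yields $|\partial_lf(\tb)|\le(2+6B^3)\sqrt\varepsilon$. Hence $\bH^*(\tb)-\bH(\tb)=o_P(1)$. By \eqref{AG} and \eqref{hess}, $\bH(\tb)\to\bH_0$ in probability. \qed

\subsection*{A.5\quad Proof of Theorem \ref{th3}}

The pilot records are independent and identically distributed, so \eqref{AG} gives $\bbeta^\circ-\hb=O_P(r^{-1/2})=o_P(R)$. As $d$ is fixed, $\eta_d=O(R^{d+1})=O(r^{-m})=o(R)$, and $J$ is of exact order $r$. By Theorem \ref{th1}, $\tb-\hb=O_P(r^{-m})$, and $\tb\in\cB$ with probability tending to one.

Put $g(t)=1/S^{(0)}(\hb,t)$. Since $S^{(0)}(\hb,t)\ge e^{-B\|\hb\|}N^{-1}\sum_jY_j(\tau)$, we have $\sup g=O_P(1)$. By (C1) and (C2), the total variation of $S^{(0)}(\hb,\cdot)$ is $O_P(1)$, and hence so is the total variation $\operatorname{TV}(g)$ of $g$.

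Let $i$ be a case. By \eqref{match}, the function $\log\{S_*^{(0)}(\cdot,X_i)/S^{(0)}(\cdot,X_i)\}$ and its gradient $\bar{\bZ}^*-\bar{\bZ}$ both vanish on $G$. Lemmas \ref{lem1} and \ref{lem2} bound the gradient by $4B\eta_d$ on $\cB$, so the function is $O(\eta_d)$ there. Moreover, $\log S^{(0)}(\cdot,X_i)$ is $B$-Lipschitz. Therefore $1/S_*^{(0)}(\tb,X_i)=g(X_i)+O_P(r^{-m})$ uniformly over the cases. As $\sum_ia_i\le1$, we get, uniformly in $t$,
\[
\tilde\Lambda_0(t)-\hat\Lambda_0(t)=\sum_{i\in S_1,\,X_i\le t}\Big(a_i-\frac1N\Big)g(X_i)+O_P(r^{-m}).
\]
The partial sums of $a_i-1/N$ over the ordered failures vanish at the end of every block. Since $a_i\ge0$, they are at most $\lceil N/J\rceil/N\le2/J$ in absolute value. Summation by parts bounds the displayed sum by $(2/J)\{\sup g+\operatorname{TV}(g)\}=O_P(1/r)$.

For the last assertion, let a step function with at most $r$ jumps be at uniform distance $\Delta$ from $\hat\Lambda_0$. On each of its at most $r+1$ intervals of constancy, $\hat\Lambda_0$ increases by at most $2\Delta$. The failure times are almost surely positive and distinct, so $\hat\Lambda_0(0)=0$ and each jump of $\hat\Lambda_0$ is at most $\sup g/N$. Thus $\hat\Lambda_0(\tau)\le2(r+1)\Delta+(r/N)\sup g$. The claim follows from \eqref{AG} and $r=o(N)$. \qed

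\subsection*{A.6\quad Proof of Theorem \ref{th4}}

Choose $C_1$ so that $\eta_d=O(1/N)$ for $d=\lceil C_1\log N\rceil$. Let $d$ be the largest integer with $d\le\lceil C_1\log N\rceil$ and $r(d,1)\le r$. Put $K=p(d+1)^p+1$ and $\bar r=K(n+1)\le r$. Obtain $a$ from Step 1 of Algorithm 1 with $J=1$.

We first show that the censored records nearly suffice for \eqref{bal2}. The argument is the $\varepsilon$-net argument of \citet{haussler1987}; see \citet{hayakawa2023} for related results on random convex hulls. For a tuple $(i_1,\dots,i_K)$ of indices, let $\mathcal F$ consist of the functions
\[
j\mapsto\pm Y_j(X_{i_k})\,\phi_l\{\bZ_j(X_{i_k})\},\qquad k\le K,\ l\le n,
\]
on $\{1,\dots,N\}$. They are bounded by a constant $C_2$ that is free of $d$. The positivity sets of a function space of dimension $D$ have Vapnik--Chervonenkis dimension at most $D$ \citep{dudley1978}, and so there are at most $(N+1)^D$ of them on $N$ points \citep{sauer1972}. Hence, over all tuples, there are at most $N^K(N+1)^{Kn+1}\le(N+1)^{\bar r+1}$ sets of the form $\{j:f(j)>u\}$ with $f\in\operatorname{span}\mathcal F$ and $u\in\mathbb R$.

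These sets are determined by $\{(X_j,\bZ_j)\}_{j\le N}$, given which the $\delta_j$ are independent. Put
\[
M=c_0^{-1}(\bar r+2)\log(N+1)=O\{(\log N)^{p+q+1}\}.
\]
By (C4) and a union bound, with probability at least $1-1/(N+1)$, each of these sets that has at least $M$ elements meets $S_0$. We work on this event, with $N\ge M$, so that $S_0\ne\emptyset$. Take a tuple that contains all the cases.

Let $f$ be in the convex hull of $\mathcal F$, and let $\bar f=N^{-1}\sum_jf(j)$. The set $\{j:f(j)>\max_{S_0}f\}$ misses $S_0$ and so has fewer than $M$ elements. Hence $\bar f\le\max_{S_0}f+2C_2M/N$. By the minimax theorem, with $b$ ranging over probability vectors on $S_0$,
\[
\min_b\max_{f\in\mathcal F}\Big\{\bar f-\sum_jb_jf(j)\Big\}=\max_{f\in\operatorname{conv}\mathcal F}\Big\{\bar f-\max_{S_0}f\Big\}\le\frac{2C_2M}{N}.
\]
Take a minimizer of this linear program. Reduce it to a vector $b$ with at most $Kn$ nonzero entries, keeping all the sums $\sum_jb_jf(j)$.

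Now set $w=a+Nb$. This subsample has size at most $\bar r$. Its case weights are $\delta_iw_i=a_i$, and its risk set weights are proportional to $b+a/N$. Since $\mathcal F=-\mathcal F$ and $\sum_ia_i\le1$,
\[
\Big|\sum_j\Big(b_j+\frac{a_j}{N}\Big)f(j)-\bar f\Big|\le\frac{C_2(2M+1)}{N}\qquad(f\in\mathcal F).
\]
The coefficients in \eqref{span} are bounded. With probability tending to one, $S^{(0)}$ is bounded below by a positive constant on $\cB\times[0,\tau]$. It follows that $\|\bar{\bZ}^*(\bbeta,X_i)-\bar{\bZ}(\bbeta,X_i)\|\le CM/N$ for every $\bbeta\in G$ and every case $i$. By \eqref{bal1}, $\max_G\|U^*-U\|\le CM/N$. Lemmas \ref{lem1} and \ref{lem2} give
\[
\sup_{\cB}\|U^*-U\|\le C\kappa_d^pM/N+6B\eta_d .
\]
As $\kappa_d^p=O(\log N)$, this is the stated bound for the score, and Lemma \ref{lem3} and \eqref{AG} transfer it to $\tb$. The bound is $o(N^{-1/2})$ when $r\ge C_0(\log N)^{p+q}$ with $C_0$ large. Then \eqref{clt} follows as in Section A.4. \qed

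\subsection*{A.7\quad Proof of Theorem \ref{th5}}

The upper bound follows from Theorem \ref{th1}. The lower bounds for $q=p$ follow from those for $q=p-1$. We may thus assume that $s=p-q\ge1$ and, by shrinking the cube, that $R\le1/2$.

We construct a dataset with $d^p$ failures, and show that an accurate subsample must keep every failure together with $d^q$ controls that belong to that failure alone. The test polynomials with double zeros used below come from the classical theory of Gaussian quadrature.

The symbol $\Gamma$ denotes a quantity $d^{Cd}$, where $C$ depends only on $p$ and $R$ and may change from line to line. Put
\[
K=d^p,\qquad \sigma=\frac1{4sd^{p+q+1}},\qquad \xi=\sigma d^{-C_3d},\qquad N=\frac K\xi,\qquad \varepsilon=\frac{\xi^2}{N}.
\]
No $\Gamma$ below depends on the positive integer $C_3$, which we choose so that $\Gamma\xi<1$ at each of the finitely many places where $\Gamma$ occurs. We then take $d$ sufficiently large.

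\medskip\noindent\emph{Step 1: the dataset.} First let $q\ge1$. Put $\cC=\{1,\dots,d\}^s$ and
\[
A=\frac{\{0,\dots,2d\}^q}{2d},\qquad A_0=\frac{\{1,\dots,d\}^q}{2d},\qquad A_1=\frac{\{d+1,\dots,2d\}^q}{2d}.
\]
List $\cC\times A_1$ as $(\bc_k,y_k)$, $k=1,\dots,K$, and let $e_1,\dots,e_s$ be the unit vectors of $\mathbb R^s$. Let $P_k$ be the distribution of $z=(z',z'')$ with
\begin{itemize}
\item mass $c_{kl}/(4sd)$ at $(e_l,0)$, for $l=1,\dots,s$;
\item mass $\sigma$ at $(0,u)$, for each $u\in A_0$, and mass $\xi$ at $(0,y_k)$;
\item the remaining mass at the origin.
\end{itemize}
For $q=0$, list $\cC$ as $\bc_1,\dots,\bc_K$ and omit the second item. All masses are multiples of $\xi$, the origin has positive mass, and $P_k(z''\ne0)\le1/(2K)$.

Rescale time so that $\tau=K$. The dataset has $K$ batches of $1/\xi$ records. All records of batch $k$ have $X=k$; one of them fails and the others are censored. On $(k-1,k]$ the covariates are constant, and their empirical distribution over the $(K+1-k)/\xi$ records at risk is $P_k$. At most $1/(2\xi)$ of these records have $z''\ne0$. We can therefore arrange that, on this interval, \emph{all records at risk with $z''\neq0$ belong to batch $k$}, and that the failure of batch $k$ has covariate $0$. Covariate values not yet specified are set to $0$. Condition (C1) holds with $B=p$.

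Take a weighted subsample with $\sup_{\cB}\|U^*-U\|\le\varepsilon$. We show that its size is at least $d^{p+q}$. Let $\omega_k/N$ be the case weight of the $k$th failure. If $\omega_k>0$, let $P_k^*$ be the $b$-weighted distribution of the covariates at risk at time $k$. Its support is contained in that of $P_k$. Starred quantities are considered only for such $k$.

Let $\cG=d^{-4}\{0,\dots,2d\}^q$, and define
\[
F(\gamma)=1+\sigma\sum_{u\in A_0}(e^{\gamma^\top u}-1),\qquad
F_k(\gamma)=\int e^{\gamma^\top z''}dP_k=F(\gamma)+\xi(e^{\gamma^\top y_k}-1),
\]
and $F_k^*(\gamma)=\int e^{\gamma^\top z''}dP_k^*$. On $\cG$ these functions lie between $1$ and $e^{2q/d^3}\le2$. For $q=0$, the set $\cG$ is a single point and all three functions are $1$.

Let $\bmm_k(\gamma)$ and $\bmm_k^*(\gamma)$ be the first $s$ coordinates of $\bar{\bZ}((0,\gamma),k)$ and $\bar{\bZ}^*((0,\gamma),k)$. Put $\bx_k=4sdF\bmm_k$, $\bx_k^*=4sdF\bmm_k^*$ and $\bv_k=\bx_k^*(0)\in[0,4sd]^s$. Since $z'\ne0$ implies $z''=0$,
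\[
\bx_k=\bc_kF/F_k,\qquad \bx_k^*=\bv_kF/F_k^*.
\]
Consequently, for $\gamma\in\cG$ and $d$ large,
\begin{equation}\label{close}
\|\bx_k(\gamma)-\bc_k\|_\infty\le d\xi,\qquad \|\bx_k^*(\gamma)-\bv_k\|_\infty\le1/4.
\end{equation}

\medskip\noindent\emph{Step 2: the score determines moments.} We claim that if $Q$ is a polynomial on $\mathbb R^s$ with $Q(0)=0$, degree at most $2sd+2$ and coefficients bounded by $\Gamma$, then
\begin{equation}\label{mom}
\sum_k\omega_kQ\{\bx_k^*(\gamma)\}=\sum_kQ\{\bx_k(\gamma)\}+O(\Gamma\xi^2)\qquad(\gamma\in\cG).
\end{equation}
Fix $\gamma\in\cG$ and $l\le s$. For $\theta\in[-R/2,R/2]^s$ put $\alpha_j=\log(1+\theta_j)$, so that $(\alpha,\gamma)\in\cB$. The failures have covariate $0$, and $z'\in\{0,e_1,\dots,e_s\}$. Hence
\[
\Phi(\theta):=\frac{(U_l-U_l^*)(\alpha,\gamma)}{1+\theta_l}
=\frac1N\sum_k\frac{\omega_km_{kl}^*}{1+\theta^\top\bmm_k^*}-\frac1N\sum_k\frac{m_{kl}}{1+\theta^\top\bmm_k},
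\]
and $|\Phi|\le2\varepsilon$. We have $N^{-1}\sum_km_{kl}\le1$, and taking $\theta=0$ gives $N^{-1}\sum_k\omega_km_{kl}^*\le2$. Also $|\theta^\top\bmm_k|$ and $|\theta^\top\bmm_k^*|$ are at most $1/4$. By the geometric series, the Taylor polynomial of $\Phi$ of degree $d^2$ differs from $\Phi$ by at most $4^{-d^2}\le\varepsilon$. It is therefore bounded by $3\varepsilon$ on $[-R/2,R/2]^s$.

Markov's inequality states that $\sup|f'|\le D^2\sup|f|$ on $[-1,1]$ for polynomials $f$ of degree at most $D$. Applied repeatedly, it bounds the Taylor coefficient of $\theta^\nu$ by $3\varepsilon(2d^4/R)^{|\nu|}$, for every multi-index $\nu$ with $|\nu|\le2sd+1\le d^2$. Up to sign, that coefficient is a multinomial coefficient, which is at least one, times
\[
\frac1N\Big\{\sum_k\omega_km_{kl}^*(\bmm_k^*)^\nu-\sum_km_{kl}\bmm_k^\nu\Big\}.
\]
Multiplying by $N(4sdF)^{|\nu|+1}$ and using $N\varepsilon=\xi^2$ proves \eqref{mom} for each nonconstant monomial. Summing over the monomials of $Q$ proves the claim.

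This already settles the case $q=0$. If fewer than $d^s$ of the $\omega_k$ are positive, some nonzero polynomial $Q_0$ of degree at most $d-1$ in each variable vanishes at all the corresponding $\bv_k$. Scale it so that $\max_{\cC}|Q_0|=1$. By Lagrange interpolation on $\cC$, its coefficients are bounded by $\Gamma$. Then \eqref{mom} with $Q=x_1Q_0^2$ gives $0\ge1-\Gamma\xi^2$, a contradiction. From now on, $q\ge1$.

\medskip\noindent\emph{Step 3: the weights concentrate near the integer grid.} Let $\operatorname{dist}(x)$ be the sup-norm distance from $x$ to $\{0,\dots,d\}^s$, and put
\[
W(x)=\sum_{l=1}^s\prod_{j=0}^d(x_l-j)^2 .
\]
Among the numbers $|x_l-j|$, the second smallest is at least $1/2$ and the larger ones are at least $1$. So $W(x)\ge\operatorname{dist}(x)^2/4$. Let $\bc_k^*$ be a point of $\{0,\dots,d\}^s$ nearest to $\bv_k$, and let
\[
\Delta_k=\max_{\gamma\in\cG}\|\bx_k^*(\gamma)-\bc_k^*\|_\infty .
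\]
If $\operatorname{dist}(\bv_k)\le1/4$, then by \eqref{close} the point $\bc_k^*$ is also nearest to every $\bx_k^*(\gamma)$. Otherwise, $\Delta_k\le2\operatorname{dist}(\bv_k)$. In both situations $\Delta_k^2\le16\sum_{\gamma\in\cG}W\{\bx_k^*(\gamma)\}$. By \eqref{close}, $W\{\bx_k(\gamma)\}\le\Gamma\xi^2$. Thus \eqref{mom} with $Q=W$ yields
\begin{equation}\label{rigid}
\sum_k\omega_k\Delta_k^2\le\Gamma\xi^2 .
\end{equation}

\medskip\noindent\emph{Step 4: every pair $(\bc,y)$ is represented.} We need the following bound for exponential sums:
\begin{equation}\label{coef}
\max_{u\in A}|\zeta_u|\le\Gamma\max_{\gamma\in\cG}\Big|\sum_{u\in A}\zeta_ue^{\gamma^\top u}\Big| .
\end{equation}
Indeed, the sum is a polynomial of degree at most $2d$ in each variable $e^{\gamma_j/(2d)}$. On $\cG$, each of these variables takes $2d+1$ values in $[1,2]$ with gaps at least $1/(2d^5)$. Lagrange's formula gives \eqref{coef}.

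Fix $\bc\in\cC$. Let $L_0,\dots,L_d$ be the Lagrange basis polynomials for the nodes $0,\dots,d$, and take
\[
Q(x)=(x_1-c_1)\prod_{l=1}^sL_{c_l}(x_l)^2 .
\]
This polynomial vanishes on $\{0,\dots,d\}^s$. Its gradient is $e_1$ at $\bc$ and zero at the other points of that grid. Its coefficients, and its second derivatives on $[0,8sd]^s$, are bounded by $\Gamma$. In \eqref{mom}, expand $Q$ about $\bc_k^*$ on the left and about $\bc_k$ on the right. By \eqref{close} and \eqref{rigid},
\begin{equation}\label{first}
\sum_{k:\bc_k^*=\bc}\omega_k(x_{k1}^*-c_1)=\sum_{k:\bc_k=\bc}(x_{k1}-c_1)+O(\Gamma\xi^2)\qquad\text{on }\cG.
\end{equation}
For $k$ with $\bc_k^*=\bc$, put
\[
E_k=v_{k1}F-c_1F_k^*=F_k^*\,(x_{k1}^*-c_1).
\]
Then $|E_k|\le2\Delta_k$ on $\cG$, and $c_1(F-F_k^*)=E_k-(v_{k1}-c_1)F$. As $c_1\ge1$,
\begin{equation}\label{FF}
|F-F_k^*|\le4\Delta_k\qquad\text{on }\cG.
\end{equation}
It follows that $F\,(x_{k1}^*-c_1)=E_k+O(\Delta_k^2)$. For $k$ with $\bc_k=\bc$, we have directly $F\,(x_{k1}-c_1)=-c_1\xi(e^{\gamma^\top y_k}-1)+O(d\xi^2)$. Multiplying \eqref{first} by $F$ and using \eqref{rigid}, we obtain
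\[
\sum_{k:\bc_k^*=\bc}\omega_kE_k(\gamma)+c_1\xi\sum_{y\in A_1}(e^{\gamma^\top y}-1)=O(\Gamma\xi^2)\qquad(\gamma\in\cG).
\]
The left side is an exponential sum with exponents in $A$, and $F$ has no exponent in $A_1$. Applying \eqref{coef} to the coefficient of $e^{\gamma^\top y}$ gives
\begin{equation}\label{pair}
\sum_{k:\bc_k^*=\bc}\omega_kP_k^*(z''=y)\ge\xi-\Gamma\xi^2\qquad(\bc\in\cC,\ y\in A_1).
\end{equation}

\medskip\noindent\emph{Step 5: counting the controls.} Call $k$ \emph{complete} if $\omega_k>0$ and $P_k^*(z''=u)>0$ for all $u\in A_0$. Suppose that $\omega_k>0$ and $\bc_k^*\in\cC$, but $k$ is not complete. Then $F-F_k^*$ has a coefficient equal to $\sigma$. By \eqref{coef} and \eqref{FF}, $\sigma\le\Gamma\Delta_k$, and so $1\le\Gamma\Delta_k^2$. By \eqref{rigid}, the $\omega_k$ of all such $k$ sum to at most $\Gamma\xi^2$. Removing these terms from \eqref{pair} leaves a sum of at least $\xi-\Gamma\xi^2>0$.

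For $y\in A_1$, the probability $P_k^*(z''=y)$ can be positive only if $y_k=y$. Hence each of the $K$ pairs $(\bc,y)\in\cC\times A_1$ equals $(\bc_k^*,y_k)$ for some complete $k$. Different pairs need different $k$, so all $K$ indices are complete. By Step 1, completeness of $k$ requires at least $d^q$ controls from batch $k$. The subsample thus has size at least $Kd^q=d^{p+q}$.

Since $\varepsilon=\xi^3/K\ge d^{-Cd}$ for some $C\ge1$, we have shown that $r^\star(d^{-Cd})\ge d^{p+q}$ for all large $d$. Given a small accuracy $\varepsilon'$, the choice $d=\lfloor\log(1/\varepsilon')/\{C\log\log(1/\varepsilon')\}\rfloor$ proves the lower bound for $r^\star(\varepsilon')$.

Finally, replace each record by $\lceil\varepsilon^{-2}\rceil$ copies. The score is unchanged, and the new size $N'$ satisfies $(N')^{-1/2}\le\varepsilon$ and $d\le\log N'\le Cd\log d$. Adding the weights of the copies turns any subsample of the new dataset into a subsample of the old one, with the same score and no larger size. Accuracy $(N')^{-1/2}$ therefore requires $d^{p+q}\ge c(\log N'/\log\log N')^{p+q}$ records. \qed

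\begin{thebibliography}{99}

\bibitem[Andersen and Gill(1982)]{andersen1982}
Andersen, P.~K. and Gill, R.~D. (1982). Cox's regression model for counting processes: A large sample study. \emph{The Annals of Statistics}, 10:1100--1120.

\bibitem[Cox(1972)]{cox1972}
Cox, D.~R. (1972). Regression models and life-tables. \emph{Journal of the Royal Statistical Society, Series B}, 34:187--220.

\bibitem[Deville and Till\'e(2004)]{deville2004}
Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: The cube method. \emph{Biometrika}, 91:893--912.

\bibitem[Dudley(1978)]{dudley1978}
Dudley, R.~M. (1978). Central limit theorems for empirical measures. \emph{The Annals of Probability}, 6:899--929.

\bibitem[DuMouchel et~al.(1999)]{dumouchel1999}
DuMouchel, W., Volinsky, C., Johnson, T., Cortes, C., and Pregibon, D. (1999). Squashing flat files flatter. In \emph{Proceedings of the Fifth ACM SIGKDD Conference}, pages 6--15.

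\bibitem[Feng et~al.(2026)]{feng2026}
Feng, Z., Ba, P., Shi, J., and Ouyang, L. (2026). Optimal subsampling approach for Cox models under large-scale length-biased right-censored data. arXiv:2610.22793.

\bibitem[Han et~al.(2026)]{han2026}
Han, D., Sun, L., Wang, C., Wang, D., Wang, H., and Zhang, H. (2026). Efficient Poisson subsampling for the partially linear additive Cox model. arXiv:2608.19599.

\bibitem[Haussler and Welzl(1987)]{haussler1987}
Haussler, D. and Welzl, E. (1987). $\varepsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2:127--151.

\bibitem[Hayakawa et~al.(2023)]{hayakawa2023}
Hayakawa, S., Lyons, T., and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. \emph{Probability Theory and Related Fields}, 185:705--746.

\bibitem[Huggins et~al.(2017)]{huggins2017}
Huggins, J.~H., Adams, R.~P., and Broderick, T. (2017). PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In \emph{Advances in Neural Information Processing Systems 30}.

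\bibitem[Iashchinskaia and Gladin(2026)]{iash2026}
Iashchinskaia, E. and Gladin, E. (2026). Scalable Cox regression via grouped risk sets and sharper LogSumExp rates. arXiv:2609.40120.

\bibitem[Keret and Gorfine(2023)]{keret2023}
Keret, N. and Gorfine, M. (2023). Analyzing big EHR data---optimal Cox regression subsampling procedure with rare events. \emph{Journal of the American Statistical Association}, 118:2262--2275.

\bibitem[Litterer and Lyons(2012)]{litterer2012}
Litterer, C. and Lyons, T. (2012). High order recombination and an application to cubature on Wiener space. \emph{The Annals of Applied Probability}, 22:1301--1327.

\bibitem[Maalouf et~al.(2019)]{maalouf2019}
Maalouf, A., Jubran, I., and Feldman, D. (2019). Fast and accurate least-mean-squares solvers. In \emph{Advances in Neural Information Processing Systems 32}.

\bibitem[Madigan et~al.(2002)]{madigan2002}
Madigan, D., Raghavan, N., DuMouchel, W., Nason, M., Posse, C., and Ridgeway, G. (2002). Likelihood-based data squashing: A modeling approach to instance construction. \emph{Data Mining and Knowledge Discovery}, 6:173--190.

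\bibitem[Piazzon et~al.(2017)]{piazzon2017}
Piazzon, F., Sommariva, A., and Vianello, M. (2017). Caratheodory--Tchakaloff subsampling. \emph{Dolomites Research Notes on Approximation}, 10:5--14.

\bibitem[Qiao et~al.(2023)]{qiao2023}
Qiao, N., Li, W., Xiao, F., Lin, C., and Zhou, Y. (2023). Optimal subsampling for the Cox proportional hazards model with massive survival data. arXiv:2302.02286.

\bibitem[Sauer(1972)]{sauer1972}
Sauer, N. (1972). On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13:145--147.

\bibitem[Self and Prentice(1988)]{self1988}
Self, S.~G. and Prentice, R.~L. (1988). Asymptotic distribution theory and efficiency results for case-cohort studies. \emph{The Annals of Statistics}, 16:64--81.

\bibitem[Su and Wang(2025)]{su2025}
Su, M. and Wang, R. (2025). Moment-assisted subsampling method for Cox proportional hazards model with large-scale data. arXiv:2501.06924.

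\bibitem[Trefethen(2013)]{trefethen2013}
Trefethen, L.~N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM, Philadelphia.

\bibitem[Wang et~al.(2026)]{wang2026}
Wang, D., Wang, H., and Hu, Q. (2026). Maximum-variance-reduction stratification for improved subsampling. arXiv:2601.18075.

\bibitem[Wang et~al.(2024)]{wang2024}
Wang, J., Zeng, D., and Lin, D.-Y. (2024). Fitting the Cox proportional hazards model to big data. \emph{Biometrics}, 80:ujae018.

\bibitem[Wang et~al.(2021)]{wang2021}
Wang, Y., Hong, C., Palmer, N., Di, Q., Schwartz, J., Kohane, I., and Cai, T. (2021). A fast divide-and-conquer sparse Cox regression. \emph{Biostatistics}, 22:381--401.

\bibitem[Zhang et~al.(2024)]{zhang2024}
Zhang, H., Zuo, L., Wang, H., and Sun, L. (2024). Approximating partial likelihood estimators via optimal subsampling. \emph{Journal of Computational and Graphical Statistics}, 33:276--288.

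\end{thebibliography}

\end{document}
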